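# Sharp Bounds on Witness Points for Multi-step Fuzzy Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guller solves problems of multi-step Mamdani–Assilian inference by hyperresolution, after replacing the universum with finitely many witness points. We determine how many freely placed points are needed in the worst case over systems with $m$ continuous fuzzy sets on a compact interval. Separating all derived fuzzy sets takes $(1+o(1))\,m\binom{m}{\lfloor m/2\rfloor}$ points. The lower bound holds for piecewise linear fuzzy numbers and rule bases of polynomial size, even if the system may be re-encoded over an arbitrary finite set. Answering a reachability question correctly takes $(1+o(1))\,2^{m-2}$ points, whereas stability and $k$-cycles take $(1+o(1))\,m^2/2$. The exponential lower bounds use membership functions with exponentially many linear pieces. For triangular fuzzy sets, separation takes $\Theta(m^3)$ points.

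## I. Introduction

In multi-step fuzzy inference, the conclusions of Mamdani–Assilian rules [3] are fed back as their next premises. Guller [2] expressed this process in Gödel logic and posed three problems about it: reachability, stability, and the existence of a $k$-cycle. In [1], he adapted a hyperresolution calculus to these problems. Its completeness theorem assumes finitely many truth constants, so the universum has to be made finite. For this purpose, Section V of [1] observes that only finitely many fuzzy sets can be derived. If the membership functions have bounded one-sided derivatives, a sufficiently fine equilength split of the universum therefore contains a point witnessing each difference between them. The question of how fine the split must be is left open there.

The number of points governs the size of the translation, since every point contributes its own clauses. We ask how small this number can be made when the points need not be equidistant. Let $m$ count the fuzzy sets in the rules, the initial assignment, and the query, apart from the empty set. For continuous fuzzy sets on a compact interval, we obtain the following worst-case values.

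| Task | Number of points | Theorem |
|---|---|---|
| Separate all original and derived sets | $(1+o(1))\,m\binom{m}{\lfloor m/2\rfloor}$ | 5, 8 |
| The same, with at most $p$ linear pieces per set, $4\le p\le 2^{m/4}$ | $\Theta(pm^3)$ | 9 |
| The same, for triangular sets | $\Theta(m^3)$ | 9 |
| Answer a reachability question | $(1+o(1))\,2^{m-2}$ | 10 |
| Answer a stability or $k$-cycle question | between $\binom m2$ and $\binom{m+1}2$ | 11 |

Each upper bound is achieved by one set of points that serves all rule bases. Each lower bound uses piecewise linear fuzzy sets, which satisfy the assumptions of [1], and rule bases of size polynomial in $m$ (for fixed $k$). The first value is asymptotic to $\sqrt{2m/\pi}\,2^m$. It thus exceeds the number of cells in a Venn diagram of $m$ crisp sets, and we show that no re-encoding over an abstract finite universum reduces it.

We know of no earlier sharp estimate of these quantities. The argument of Bondy's theorem [4] gives fewer points than there are distinct original and derived sets, which is $2^{O(m\log m)}$. Minimisation of finite domains under the Gödel semantics has been studied for fuzzy description logics [11], with a different preservation requirement.

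Several of our ingredients are classical. Keeping only irreducible points is the reduction of a context in formal concept analysis [5]. Lemma 3(i) is a weak form of Kleitman's bound on union-free families [6], and we prove it by Lubell's permutation method [7]. The order in which our fuzzy numbers become disjoint is suggested by the fact that lexicographic graphs maximise the number of independent sets [8]. The lower bound of Theorem 11 uses the representation of a graph with one point per edge (cf. [9]), and Lemma 2 uses dual-rail logic [10].

Section II introduces samples and the auxiliary tools. Section III treats witness sets, and Section IV the three decision problems. Section V revisits the example of [1]. Section VI concludes.

### A. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\beta_n=\binom n{\lfloor n/2\rfloor}\sim 2^n\sqrt{2/(\pi n)}$. We use two standard estimates. For fixed $k$, uniformly in $|j|\le m^{1/3}$,
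$$\binom{m-k}{\lfloor m/2\rfloor+j}=(2^{-k}+o(1))\,\beta_m .$$
By Hoeffding's inequality, at most $2^{n+1}e^{-2y^2/n}$ subsets of $[n]$ have a size differing from $n/2$ by more than $y$.

A fuzzy set over a universum $\mathbb U$ is a mapping $\mathbb U\to[0,1]$. Its *height* is its supremum, and $\emptyset$ also denotes the zero mapping. The operations $\wedge$ and $\vee$ are pointwise minimum and maximum, with numbers treated as constant mappings. A *fuzzy number* is a continuous fuzzy set of height $1$ on an interval whose level sets $\{u\mid A(u)\ge\alpha\}$ are intervals. Piecewise linear functions are continuous and have finitely many pieces.

## II. Multi-step fuzzy inference over samples

### A. Systems, samples, and surrogates

A *program* $\Pi$ consists of finitely many variables, an initial value $e_0(X)\in\{A_1,\dots,A_m,\emptyset\}$ for each variable $X$, and finitely many rules
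$$\textbf{IF } X_0 \text{ is } A_{i_0}\text{ and }\dots\text{ and } X_n\text{ is }A_{i_n}\ \textbf{ THEN } X\text{ is }A_j .$$
The $A_i$ serve as labels, so a program can be run on any tuple $\mathbb A=(A_1,\dots,A_m)$ of fuzzy sets. The pair $(\mathbb A,\Pi)$ is a *system*.

Under an assignment $e$, the rule above fires to the degree $d=\min_l \mathrm{height}(e(X_l)\wedge A_{i_l})$ and contributes $d\wedge A_j$ to $X$. The *derivation* $e_0,e_1,\dots$ is defined by letting $e_{\kappa+1}(X)$ be the maximum of the contributions to $X$ under $e_\kappa$, or $\emptyset$ if there are none. The $A_i$ are the *original* sets, and the $e_\kappa(X)$ are the *derived* sets.

Put $h_{ij}=\mathrm{height}(A_i\wedge A_j)$. We assume throughout that these suprema are attained. This is automatic for continuous fuzzy sets on a compact interval and for finite universa. We denote
$$H=\{0\}\cup\{h_{ij}\mid i,j\in[m]\}=\{0=\gamma_0<\gamma_1<\dots<\gamma_q\},$$
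so that $q\le\binom{m+1}2$. For $c\in H^m$, we put
$$D_c=\bigvee_{i\in[m]}(c_i\wedge A_i).$$

A *sample* is a non-empty finite set $W\subseteq\mathbb U$. The derivation *over* $W$ is that of the program run on the restrictions $A_i|_W$. A sample is *exact* if every $h_{ij}$ is attained in it. Following [1], it is a *witness set* of a system if any two different original or derived sets differ at one of its points.

A *surrogate* of $(\mathbb A,\Pi)$ is a tuple $\mathbb A'$ over an arbitrary non-empty finite set with the following property: two of the sets $A_i$, $e_\kappa(X)$ are equal if and only if their counterparts in $(\mathbb A',\Pi)$ are equal. The points of a surrogate need not come from $\mathbb U$, and its membership degrees are arbitrary.

**Lemma 1.** *Every original or derived set has the form $D_c$ with $c\in H^m$. The derivation over an exact sample is the restriction of the derivation over $\mathbb U$. There is an exact sample with at most $\binom{m+1}2$ points.*

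*Proof.* We have $A_i=h_{ii}\wedge A_i$. Moreover,
$$\mathrm{height}(D_c\wedge A_j)=\max_i\,(c_i\wedge h_{ij})\in H,$$
both over $\mathbb U$ and over an exact sample. The first two claims follow by induction on $\kappa$. For the third, choose a maximiser of $A_i\wedge A_j$ for each $i\le j$. ∎

In particular, restriction to an exact witness set gives a surrogate.

### B. Programs driven by circuits

**Lemma 2.** *Let $\Gamma$ be a Boolean circuit with $n\ge1$ inputs and with outputs $\Gamma_{ijl}$, $i,j,l\in[m]$. There are a number $d\ge 1$ and a program with a variable $Y$, of size polynomial in $m$, $n$, and the size of $\Gamma$, such that the following holds for every tuple $\mathbb A$. For $\kappa<d$, $e_\kappa(Y)=\emptyset$. For $\kappa\ge d$, $e_\kappa(Y)$ equals*
$$Y_x=h_{11}\wedge\bigvee_{\Gamma_{ijl}(x)=1}(h_{jl}\wedge A_i),\tag{1}$$
*where $x\in\{0,1\}^n$ is the binary expansion of $(\kappa-d)\bmod 2^n$.*

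*Proof.* Represent true by $A_1$ and false by $\emptyset$. A rule using only the label $A_1$ computes a conjunction, because $h_{11}\wedge A_1=A_1$. Several rules with the same output compute a disjunction. Hence the updates
$$P_k\leftarrow\Big(\bar P_k\wedge\bigwedge_{l<k}P_l\Big)\vee\bigvee_{l<k}(P_k\wedge\bar P_l),\qquad
\bar P_k\leftarrow\bigwedge_{l\le k}P_l\ \vee\ \bigvee_{l<k}(\bar P_k\wedge\bar P_l)$$
can be written with $O(n^2)$ rules. Started with all $P_k$ false and all $\bar P_k$ true, they form a binary counter together with its complement.

Move the negations of $\Gamma$ to its inputs. Insert copying gates so that every wire joins consecutive layers and all outputs lie in one layer $d-1\ge1$. Give each gate a variable, initially $\emptyset$. The output variable $G_{ijl}$ is then $\emptyset$ before step $d-1$, and afterwards represents $\Gamma_{ijl}$ of the counter value $d-1$ steps earlier.

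Add variables $C_j$, initially $A_j$, kept constant by the rules "IF $C_j$ is $A_j$ THEN $C_j$ is $A_j$". Finally, add $Y$, initially $\emptyset$, and the rules "IF $G_{ijl}$ is $A_1$ and $C_j$ is $A_l$ THEN $Y$ is $A_i$". ∎

Let $\Pi_m$ be the program obtained when $\Gamma$ is the identity on $m^3$ bits. If $h_{11}=1$, its variable $Y$ runs through all the sets $D_c$, $c\in H^m$.

### C. Types

The *type* of a point $u$ at a level $\alpha>0$ is
$$\tau(u,\alpha)=\{i\in[m]\mid A_i(u)\ge\alpha\}.$$
It shrinks as $\alpha$ grows. For $t\in[q]$, *band* $t$ is the interval $(\gamma_{t-1},\gamma_t]$. For $\alpha$ in band $t$ and $c\in H^m$,
$$D_c(u)\ge\alpha\iff c_i\ge\gamma_t\text{ for some }i\in\tau(u,\alpha).\tag{2}$$

Let $\mathcal T_t$ be the family of types occurring at levels in band $t$. Let $\mathcal I_t$ consist of its non-empty members that are not unions of smaller members. Every member of $\mathcal T_t$ is a union of members of $\mathcal I_t$.

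Put
$$M_t=\{\{i,j\}\mid h_{ij}<\gamma_t\},$$
where $i=j$ is allowed. Then $|M_t|\ge t-1$, and every index lies in at most $m$ members of $M_t$. Moreover, *no type in band $t$ contains a member of $M_t$*. Indeed, $i,j\in\tau(u,\alpha)$ implies $h_{ij}\ge\alpha>\gamma_{t-1}$, hence $h_{ij}\ge\gamma_t$.

A family of sets is *irreducible* if no non-empty member is a union of smaller members. Each $\mathcal I_t$ is irreducible. Let $g(n)$ be the largest size of an irreducible family of subsets of $[n]$.

**Lemma 3.**

(i) *$g(n)\le(1+o(1))\beta_n$.*

(ii) *Let $R\subseteq V\subseteq[m]$. An irreducible family of subsets of $[m]$ has at most $g(m-|V|)$ members $T$ with $T\cap V=R$.*

*Proof.* (i) Discard the $o(\beta_n)$ members whose size differs from $n/2$ by more than $n^{2/3}$. Each remaining member $T$ has an element $x_T$ that lies in no member properly contained in $T$. Order $[n]$ uniformly at random. Let $E_T$ be the event that $T$ is an initial segment and $x_T$ is among the first $n_0=\lfloor n/2-n^{2/3}\rfloor$ elements.

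These events are disjoint. If $T'\subsetneq T$ and both events occurred, then $|T'|\ge n_0$ would give $x_T\in T'$. Since
$$\Pr(E_T)=\binom n{|T|}^{-1}\frac{n_0}{|T|}\ge\frac{1-o(1)}{\beta_n},$$
the bound follows.

(ii) The sets $T\setminus V$ form an irreducible family. A decomposition of a non-empty $T\setminus V$ would give one of $T$ after adding $R$ to each set. ∎

## III. Witness sets

### A. The upper bound

There may be about $m^2/2$ bands. We show that together they cost only as much as $m$ unrestricted ones.

**Lemma 4.** *Uniformly over all $m$-tuples, $\sum_{t=1}^q|\mathcal I_t|\le(1+o(1))\,m\beta_m$.*

*Proof.* Suppose that $M_t$ has $\nu\le m/4$ pairwise disjoint members, with union $V$. At most $(3/4)^\nu2^{|V|}$ subsets of $V$ contain none of them. Since $|V|\le m/2$, Lemma 3 gives
$$|\mathcal I_t|\le(3/4)^\nu\,2^{|V|}\,g(m-|V|)\le C\,(3/4)^\nu\beta_m\tag{3}$$
for an absolute constant $C$.

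The union of a maximal collection of disjoint members of $M_t$ meets every member. Such a collection therefore has size at least $(t-1)/(2m)$. So (3) applies with $\nu=\lfloor(t-1)/(2m)\rfloor$, which is at most $m/4$ because $t\le\binom{m+1}2$.

For $x\ge0$, let $f_m(x)$ be the maximum of $|\mathcal I_{\lfloor xm\rfloor+1}|/\beta_m$ over all $m$-tuples, a missing band counting as $0$. Then
$$\sum_t|\mathcal I_t|\le m\beta_m\int_0^\infty f_m(x)\,dx,\qquad f_m(x)\le C\,(3/4)^{\lfloor x/2\rfloor}.$$
By the reverse Fatou lemma and $\sum_{k\ge1}2^{-k}=1$, it suffices to prove that
$$\limsup_m f_m(x)\le2^{-\lceil x\rceil}$$
for every non-integer $x>0$.

Write $x=k-1+\theta$ with $k$ an integer and $0<\theta<1$. Put $t=\lfloor xm\rfloor+1$, and fix $\nu\ge1$ with $C(3/4)^\nu\le2^{-k}$. For large $m$, if $M_t$ has $\nu$ disjoint members, then (3) suffices. Otherwise, some set of fewer than $2\nu$ indices meets all members of $M_t$.

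Call an index *heavy* if it lies in at least $\theta m/(4\nu)$ members of $M_t$. If fewer than $k$ indices were heavy, we would have
$$xm-1<|M_t|\le(k-1)m+\theta m/2,$$
which fails for large $m$. So we can fix $k$ heavy indices.

A type containing a given heavy index omits at least $\theta m/(4\nu)-1$ specified indices. Hence only $o(\beta_m)$ types contain any of the $k$ indices. By Lemma 3, at most $g(m-k)\le(2^{-k}+o(1))\beta_m$ members of $\mathcal I_t$ avoid them all. ∎

**Theorem 5.** *Every $m$-tuple $\mathbb A$ with attained heights $h_{ij}$ has an exact sample of at most $(1+o(1))\,m\beta_m$ points that is a witness set of $(\mathbb A,\Pi)$ for every program $\Pi$.*

*Proof.* For each $t$ and each $T\in\mathcal I_t$, choose a point having type $T$ at a level in band $t$. Add the exact sample of Lemma 1. Lemma 4 bounds the number of points.

Suppose $D_c(u)>D_d(u)$, and let $\alpha=D_c(u)$ lie in band $t$. By (2), $\tau(u,\alpha)$ contains an index $i$ with $c_i\ge\gamma_t$ and no index $j$ with $d_j\ge\gamma_t$. Some $T\in\mathcal I_t$ satisfies $i\in T\subseteq\tau(u,\alpha)$. By (2) again, $D_c>D_d$ at the point chosen for $t$ and $T$. Lemma 1 completes the proof. ∎

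### B. The lower bound

We treat witness sets and surrogates together. A tuple $\mathbb A'$ over a finite set is an *image* of $\mathbb A$ if
$$D_c=D_d\iff D'_c=D'_d\qquad\text{for all }c,d\in H^m.$$
Here $H$ is the set belonging to $\mathbb A$, and $D'_c=\bigvee_i(c_i\wedge A'_i)$.

**Lemma 6.** *Let $h_{11}=1$. If $(\mathbb A,\Pi_m)$ has a witness set or a surrogate with $N$ points, then $\mathbb A$ has an image with $N$ points.*

*Proof.* All the sets $D_c$ are derived, so restriction to a witness set gives an image.

Let $\mathbb A'$ be a surrogate, with heights $h'_{jl}$. By Lemma 2, the sets $Y_x$ and $Y'_x$ given by (1) are derived at the same steps. Each $A_i$ equals some $Y_x$, so $A'_i=Y'_x\le h'_{11}$. Thus $h'_{11}$ is the largest height of $\mathbb A'$.

In either tuple, $h_{jl}\le h_{j'l'}$ is equivalent to
$$(h_{jl}\wedge A_1)\vee(h_{j'l'}\wedge A_1)=h_{j'l'}\wedge A_1,$$
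and $h_{jl}=0$ is equivalent to $h_{jl}\wedge A_1=\emptyset$. These are equalities between values of $Y$, so they hold in both tuples or in neither. Consequently, there is an increasing bijection $\varphi:[0,h'_{11}]\to[0,1]$ with $\varphi(h'_{jl})=h_{jl}$ for all $j,l$. We get
$$\varphi\circ Y'_x=\bigvee_{x_{ijl}=1}\big(h_{jl}\wedge(\varphi\circ A'_i)\big).$$
Hence the sets $\varphi\circ A'_i$ form an image. ∎

**Lemma 7.** *Let $\mathbb A'$ be an image of $\mathbb A$, let $\gamma<\gamma'$ belong to $H$, and let $i\in T\subseteq[m]$. Then $\mathbb A$ has a type $T'$ with $i\in T'\subseteq T$ at a level in $(\gamma,\gamma']$ if and only if $\mathbb A'$ has one.*

*Proof.* Put
$$D=(\gamma\wedge A_i)\vee\bigvee_{j\notin T}(\gamma'\wedge A_j),\qquad E=D\vee(\gamma'\wedge A_i).$$
We have $D(u)\ne E(u)$ exactly when $D(u)<\alpha\le\gamma'\wedge A_i(u)$ for some $\alpha$. This says that $\alpha\in(\gamma,\gamma']$ and $i\in\tau(u,\alpha)\subseteq T$. The same computation applies to $\mathbb A'$, and both $D$ and $E$ have the form $D_c$. ∎

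**Theorem 8.** *There are $m$-tuples $\mathbb A$ of piecewise linear fuzzy numbers such that every witness set and every surrogate of $(\mathbb A,\Pi_m)$ has at least $(1-o(1))\,m\beta_m$ points.*

*Proof.* Fix $K\ge1$ and let $m$ be large. The first $K$ fuzzy numbers will, one after another, become disjoint from the last $m-K$ as the level rises. Each of them creates about $m$ heights. Between these heights, small bumps on the right slopes of the remaining sets create many irreducible types.

*Patterns.* Put $n=m-K$ and $r=\lfloor m^{1/3}\rfloor$. For $k\in[K]$ and $0\le j\le n$, put
$$\lambda_{k,j}=\frac{(k-1)m+j}{Km},\qquad V_k=\{k+1,\dots,m\},\qquad Q_k=\{k+1,\dots,k+\lceil m/4\rceil\}.$$
For $2\le j\le n$, let $I_{k,j}=(\lambda_{k,j-1},\lambda_{k,j}]$. Define the family of *patterns* $\mathcal P_{k,j}$ to be empty if $j=n$ or $r$ divides $j$. Otherwise, put
$$\mathcal P_{k,j}=\{T\subseteq V_k\mid |T|=\lfloor m/2\rfloor+(j\bmod r),\ Q_k\not\subseteq T\}.$$
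At most $2^{3m/4}$ subsets of $V_k$ contain $Q_k$. So each family of the second kind has $(2^{-k}+o(1))\beta_m$ members, and
$$\sum_{k,j}|\mathcal P_{k,j}|=(1-2^{-K}-o(1))\,m\beta_m.\tag{4}$$

*The fuzzy numbers.* Divide each $I_{k,j}$ with $\mathcal P_{k,j}\neq\emptyset$ into equal subintervals, one for each pattern. On the subinterval of $T$, and for $i\in T$, let $b_i(\alpha)$ be half the distance from $\alpha$ to the nearer endpoint. Put $b_i(\alpha)=0$ in all other cases.

We specify $A_i$ on $[0,m+3]$ by its level sets $[\ell_i(\alpha),z_i(\alpha)]$, $0<\alpha\le1$. Put $\ell_i(\alpha)=i+\alpha/2$. For $i>K$, put
$$z_i(\alpha)=m+3-\alpha+b_i(\alpha).\tag{5}$$
For $k\le K$, define $z_k$ by (5) on $[0,\lambda_{k,0}]$. On the rest of $[0,1]$, interpolate linearly through the values
$$z_k(\lambda_{k,j})=\ell_{m+1-j}(\lambda_{k,j})\quad(j\in[n]),\qquad z_k(1)=\ell_k(1).$$

Every $\ell_i$ is strictly increasing, every $z_i$ is strictly decreasing, and $\ell_i(1)\le z_i(1)$. So the $A_i$ are piecewise linear fuzzy numbers.

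For $k\le K<i$, the level sets of $A_k$ and $A_i$ meet exactly when $\ell_i(\alpha)\le z_k(\alpha)$. Hence $h_{k,m+1-j}=\lambda_{k,j}$ for $j\in[n]$. Both endpoints of each $I_{k,j}$ therefore belong to $H$, and Lemma 7 applies to $I_{k,j}$.

*Their types.* Let $\alpha\in I_{k,j}$. Then (5) holds for all $i\in V_k$, while $z_i(\alpha)\le m+1/2$ for $i\le k$. If $u\le m+3-\alpha$, then $\tau(u,\alpha)\cap V_k$ is an initial segment of $V_k$. If $u>m+3-\alpha$, then $\tau(u,\alpha)$ is empty or belongs to $\mathcal P_{k,j}$, and every member of $\mathcal P_{k,j}$ arises in this way.

An initial segment of $V_k$ that does not contain $Q_k$ is contained in $Q_k$. We obtain:

(∗) Suppose that a type of $\mathbb A$ at a level in $I_{k,j}$ is a subset of $V_k$ and does not contain $Q_k$. Then it is a subset of $Q_k$ or a member of $\mathcal P_{k,j}$.

*Every pattern occurs in every image.* Let $\mathbb A'$ be an image of $\mathbb A$, and let $T\in\mathcal P_{k,j}$. Choose $i\in T\setminus Q_k$. By Lemma 7, $\mathbb A'$ has a type $T'$ at a level in $I_{k,j}$ with $i\in T'\subseteq T$. By the same lemma, $\mathbb A$ has a type $T''$ there with $i\in T''\subseteq T'$.

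By (∗), $T''\in\mathcal P_{k,j}$. All members of this family have the same size, so $T''=T'=T$. Choose a point $u_{k,j,T}$ of the image having type $T$ at a level in $I_{k,j}$.

*The chosen points are distinct.* Let $u=u_{k,j,T}$. The types of $u$ are nested, so $u$ serves no other member of $\mathcal P_{k,j}$.

Since $j<n$, the interval $I_{k,j+1}$ is defined. Let $T'\subseteq T$ be the type of $u$ at any level in it. By Lemma 7, each $i\in T'$ lies in a type $T''\subseteq T'$ of $\mathbb A$ at a level in $I_{k,j+1}$. The family $\mathcal P_{k,j+1}$ is empty or consists of sets of size $|T|+1$. So (∗) gives $T''\subseteq Q_k$, and hence $T'\subseteq Q_k$.

Thus all types of $u$ at levels above $\lambda_{k,j}$ are subsets of $Q_k$, and they are too small to be patterns. The point $u$ therefore serves no later interval.

Every image consequently has at least as many points as the sum (4). Apply Lemma 6, and let $K$ tend to infinity sufficiently slowly with $m$. ∎

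### C. Few linear pieces

The fuzzy numbers of Theorem 8 have exponentially many linear pieces. The next theorem shows that this is necessary.

**Theorem 9.**

(i) *If each $A_i$ is piecewise linear on a compact interval with at most $p$ pieces, then some exact sample of $O(pm^3)$ points is a witness set for every program.*

(ii) *For large $m$, there is an $m$-tuple of translates of one isosceles triangle such that every witness set of $(\mathbb A,\Pi_m)$ has $\Omega(m^3)$ points.*

(iii) *For large $m$ and $4\le p\le2^{m/4}$, there is an $m$-tuple with at most $p$ linear pieces per set such that every witness set of $(\mathbb A,\Pi_m)$ has $\Omega(pm^3)$ points.*

*Proof.* (i) Take the endpoints of $\mathbb U$, all breakpoints, and all isolated solutions of the equations $A_i(u)=A_j(u)$ and $A_i(u)=\gamma$, $\gamma\in H$. There are $O(pm^3)$ such points. On each open gap between them, the weak ordering of the values $A_i(u)$ and the elements of $H$ is constant. So $D_c-D_d$ has constant sign on the gap. Add one point from each gap and the exact sample of Lemma 1.

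(ii) Put $n=\lfloor m/4\rfloor$ and $\Delta_a(u)=\max(0,1-|u-a|/n^2)$. Take the $4n$ triangles
$$\Delta_{-2nj}\ \ (0\le j<n),\qquad\Delta_{2k}\ \ (k\in[n]),\qquad\Delta_{a_l},\ \Delta_{a_l+1}\ \ (a_l=3ln^2,\ l\in[n])$$
on an interval containing their supports. Repeat some of them to obtain $m$ sets. The height of $\Delta_{-2nj}\wedge\Delta_{2k}$ is $1-(nj+k)/n^2$. Hence $H$ contains $t/n^2$ for all $0\le t\le n^2$.

For $l\in[n]$ and $t\in[n^2]$, consider the derived sets
$$D=\Delta_{a_l+1}\vee\Big(\frac{t-1}{n^2}\wedge\Delta_{a_l}\Big),\qquad E=\Delta_{a_l+1}\vee\Big(\frac{t}{n^2}\wedge\Delta_{a_l}\Big).$$
They differ at $u$ exactly when
$$\frac t{n^2}\wedge\Delta_{a_l}(u)>\frac{t-1}{n^2}\vee\Delta_{a_l+1}(u).$$
This holds at $u_{l,t}=a_l-n^2+t$.

Conversely, the inequality implies $\Delta_{a_l}(u)>(t-1)/n^2$, so $u>u_{l,t}-1$. It also implies $u<a_l+1/2$ and $\Delta_{a_l+1}(u)<t/n^2$, so $u<u_{l,t}+1$. The $n^3$ numbers $u_{l,t}$ are distinct integers. One point therefore serves at most two pairs $(l,t)$, and at least $n^3/2$ points are needed.

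(iii) Put $n=\lfloor m/8\rfloor$ and $d=\lfloor\log_2(p/4)\rfloor$. Repeat the $4n$ functions of (ii) on $2^d$ disjoint closed intervals, indexed by $w\in\{0,1\}^d$, and let them vanish in between. Each function then has at most $3\cdot2^d+1\le p$ pieces.

Add $2d\le m/2$ sets $F_{s,\varepsilon}$, where $s\in[d]$ and $\varepsilon\in\{0,1\}$. On interval $w$, let $F_{s,\varepsilon}$ be $0$ if $w_s=\varepsilon$ and $1$ otherwise. Interpolate linearly between the intervals, and repeat sets to obtain $m$ in total.

The set $F_w=\bigvee_sF_{s,w_s}$ is $0$ on interval $w$ and $1$ on the other intervals. So the derived sets $D\vee F_w$ and $E\vee F_w$ differ only on interval $w$, and there exactly as in (ii). At least $2^dn^3/2=\Omega(pm^3)$ points are needed. ∎

## IV. Reachability, stability, and $k$-cycles

A *reachability question* lists pairs $(X_l,A_{i_l})$ and asks whether some $\kappa$ satisfies $e_\kappa(X_l)=A_{i_l}$ for all $l$. The *$k$-cycle question* asks whether $e_\kappa=e_{\kappa+k}$ for some $\kappa$. *Stability* is the case $k=1$. A sample *answers a question correctly* if the derivation over it gives the same answer as the derivation over $\mathbb U$. The lower bounds below require only this one bit to be preserved.

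Both of them use the following construction. Given vectors $v^1,\dots,v^L\in[0,1]^m$, put $\mathbb U=[0,2L]$. On $[2l-2,2l]$, called the *tent* of $v^l$, define
$$A_i(u)=v^l_i\wedge\rho(u),\qquad\rho(u)=1-|u-2l+1|.$$
These fuzzy sets are piecewise linear and $1$-Lipschitz. They vanish at the endpoints of each tent.

**Theorem 10.**

(i) *Every $m$-tuple with attained heights $h_{ij}$ has an exact sample of at most $(1+o(1))\,2^{m-2}$ points that answers all reachability questions correctly, for all programs.*

(ii) *There are systems with $m$ piecewise linear $1$-Lipschitz fuzzy sets, and programs of size polynomial in $m$, for which every sample answering "is $e_\kappa(Y)=A_1$ for some $\kappa$?" correctly has at least $(1-o(1))\,2^{m-2}$ points.*

*Proof.* (i) By Lemma 1, it suffices to find an exact sample that separates $D_c$ from $A_i$ whenever they differ. Put
$$t_0=\lfloor m^{1/3}\rfloor,\qquad J_{i,t}=\{j\mid\gamma_t\wedge A_j\le A_i\}.$$
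We choose four groups of points.

1. Take the exact sample of Lemma 1. For each $i,j\in[m]$ and $\gamma\in H$ with $\gamma\wedge A_j\not\le A_i$, add a point showing this. These are $O(m^4)$ points.

2. For each $t\le t_0$ and $T\in\mathcal I_t$, take a point of type $T$ in band $t$. These are at most $t_0\,g(m)=o(2^m)$ points.

3. Consider each $(i,t)$ with $|J_{i,t}|\le m/2$ and each $R\subseteq J_{i,t}$. If possible, take a point having, in band $t$, a type $T\ni i$ with $T\cap J_{i,t}=R$. These are $O(m^32^{m/2})$ points.

4. Suppose that some $(i,t)$ has $t>t_0$ and $|J_{i,t}|>m/2$, and let $(i^*,t^*)$ be such a pair with $t^*$ largest. For each $T\in\bigcup_{t_0<t\le t^*}\mathcal T_t$, take a point having type $T$ in the highest band where $T$ occurs.

We first check separation. If $D_c\not\le A_i$, group 1 separates the two sets. Otherwise, let $D_c(u)<\alpha=A_i(u)$, with $\alpha$ in band $t$, and put $S=\{j\mid c_j\ge\gamma_t\}$. Since $D_c\le A_i$, we have $S\subseteq J_{i,t}$. By (2), the type $\tau(u,\alpha)$ contains $i$ and avoids $S$.

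Any point $v$ with a type containing $i$ and avoiding $S$, at a level $\alpha'>\gamma_{t-1}$, satisfies $D_c(v)<\alpha'\le A_i(v)$. Group 2 provides such a point if $t\le t_0$. Group 3 provides one if $|J_{i,t}|\le m/2$, and group 4 does so in the remaining case.

It remains to count the types in group 4. They occur at levels at most $\gamma_{t^*}$. So any of them that meets $J_{i^*,t^*}$ contains $i^*$, and at most $2^{m/2}$ of them omit $i^*$. Furthermore, none contains a member of $M=M_{t_0+1}$, and $|M|\ge t_0$.

If every index lies in fewer than $\sqrt{t_0}$ members of $M$, then $M$ has at least $\sqrt{t_0}/2$ disjoint members. In this case there are at most $(3/4)^{\sqrt{t_0}/2}\,2^m=o(2^m)$ types. Otherwise, some index $j^*$ lies in at least $\sqrt{t_0}$ members. Then at most $2^{m+1-\sqrt{t_0}}=o(2^m)$ types contain $j^*$, and at most $2^{m-2}$ contain $i^*$ but not $j^*$. This proves (i).

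(ii) Put
$$N=\{3,\dots,m\},\qquad n=m-2,\qquad r=\lfloor n^{2/3}\rfloor,\qquad s=\lfloor n^{1/4}\rfloor.$$
Choose disjoint *blocks* $P_1,\dots,P_r\subseteq N\setminus\{m\}$ of size $s$, and indices $i_j\in P_j$. For $j\in[r]$, let $\mathcal G_j$ consist of the subsets of $N$ of size $\lfloor(n-r)/2\rfloor+j$ that contain no block. Hoeffding's inequality and $r2^{-s}\to0$ give
$$\sum_j|\mathcal G_j|=(1-o(1))\,2^{n}.$$

Put $a_j=(2j-1)/(2r)$ and $b_j=j/r$. Apply the tent construction to the following vectors, whose unlisted coordinates are $0$.

- For $T\in\mathcal G_j$, the vector $v_T$ equals $a_j$ on $\{1\}\cup T$.
- For $j\in[r]$, the vector $w_j$ equals $b_j$ on $\{1,2\}\cup P_j$ and $a_j$ at coordinate $m$.

Then $A_i\le A_1$ for all $i$. So $h_{11}$ is the largest height over $\mathbb U$ and over every sample, and it can be omitted from (1).

Let $\eta_j$ be the height of $A_2\wedge A_{i_j}$, computed over whichever universum is in use, and let $\eta_0=0$. It is the largest value of $b_j\wedge\rho$ at the available points of the tent of $w_j$, or $0$ if there are none. Over $\mathbb U$, we have $\eta_j=b_j$.

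Membership in $\mathcal G_j$ can be tested by a circuit of polynomial size. Lemma 2 therefore gives a program of polynomial size in which $Y$ takes exactly the values $\emptyset$,
$$R_j=\bigvee_{i\in N\setminus P_j}A_i\quad(j\in[r]),\qquad 
E_T=(\eta_{j-1}\wedge A_1)\vee\bigvee_{i\in N\setminus T}A_i\quad(T\in\mathcal G_j,\ j\in[r]).$$
The circuit reads a description of $j$ or $T$, and outputs only zeros on invalid inputs.

The set $R_j$ agrees with $A_1$ on every tent except that of $w_j$, because every other vector has a maximal coordinate in $N\setminus P_j$. On the tent of $w_j$, the two sets differ exactly where $\rho>a_j$.

For $T\in\mathcal G_j$, the set $E_T$ agrees with $A_1$ on the tent of each $w_l$, since $T$ contains no block. It also agrees with $A_1$ on the tent of $v_{T'}$ whenever $T'\not\subseteq T$. If $T'\subsetneq T$, then $j\geq2$ and $A_1\le a_{j-1}$ on that tent, so there is agreement provided that $\eta_{j-1}\ge a_{j-1}$.

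Over $\mathbb U$, the centre of the tent of $v_T$ has $E_T=(j-1)/r<a_j=A_1$. Thus no value of $Y$ equals $A_1$, and the correct answer is "no".

Let $W$ give this answer. Since $R_j\ne A_1$ over $W$, the sample has a point with $\rho>a_j$ in the tent of $w_j$. Hence $\eta_j>a_j$ over $W$ for all $j\in[r]$. It follows that $E_T$, computed over $W$, can differ from $A_1$ only in the interior of the tent of $v_T$. So $W$ meets each of these disjoint interiors, and $|W|\ge\sum_j|\mathcal G_j|$. ∎

**Theorem 11.** *Every exact sample answers all $k$-cycle questions correctly, so $\binom{m+1}2$ points suffice when the heights are attained. For all $m\ge2$ and $k\ge1$, there is a system with $m$ piecewise linear $1$-Lipschitz fuzzy sets, and a program of size polynomial in $m+k$, that needs at least $\binom m2$ points for the $k$-cycle question.*

*Proof.* Let $W$ be exact. By Lemma 1, an equality $e_\kappa=e_{\kappa+k}$ over $\mathbb U$ also holds over $W$. Conversely, suppose that it holds over $W$. The firing degrees at these two steps then coincide, and by exactness they are the true ones. Hence $e_{\kappa+1}=e_{\kappa+k+1}$ over $\mathbb U$.

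For the lower bound, apply the tent construction to the indicator vectors of the two-element subsets of $[m]$. For $i<j$, keep a variable $C_{ij}$ constantly equal to $A_i$, as in Lemma 2. Take further variables $X_l$, indexed modulo $k+1$, with $X_0$ initially $A_1$ and the others $\emptyset$. For each $l$, add a rule that concludes "$X_{l+1}$ is $A_1$" from "$X_l$ is $A_1$" and all the conditions "$C_{ij}$ is $A_j$".

Over $\mathbb U$, all heights are $1$. The derivation has least period $k+1$ from the start, so the answer is "no". If a sample misses the interior of a tent, one of the conditions has degree $0$. All $X_l$ are then empty from step $1$ on, and the answer becomes "yes". ∎

The lower bounds apply in particular to equilength splits. They also carry over to the translation of [1]. There, the clausal theory $S_{\mathbb A}$ has a unit clause for each fuzzy set and each point, and the bounded $\forall$-quantification rule has a premise for each point. For the systems of Theorem 10(ii), any sample preserving the answer thus makes that rule take at least $(1-o(1))\,2^{m-2}$ premises.

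## V. An example

The engine model of [1] uses three shapes on $\{0,1,2,3,4\}$. Their linear interpolations on $[0,4]$ are
$$A_1(u)=\max(0,1-u/2),\qquad A_2(u)=1-|u-2|/2,\qquad A_3(u)=\max(0,u/2-1).$$
Here $H=\{0,1/2,1\}$, so there are two bands. In both, the irreducible types are $\{1\}$, $\{2\}$, $\{3\}$, and they occur at $0$, $2$, $4$. By the proof of Theorem 5, these three points form a witness set for every program.

They do not form an exact sample. If $X$ has the value $A_2$, the condition "$X$ is $A_1$" has degree $1/2$ over $[0,4]$ but degree $0$ over $\{0,2,4\}$. The heights $h_{11},h_{12},h_{22},h_{23},h_{33}$ are attained only at $0,1,2,3,4$, respectively. So the five points used in [1] are the least exact sample of the interpolated shapes. By Lemma 1, they preserve all three kinds of question.

## VI. Conclusions

We have determined, up to a factor $1+o(1)$, the worst-case number of points needed by multi-step max–min inference with $m$ continuous fuzzy sets on a compact interval. The problems that [1] handles with a single approximation have very different costs. Stability and $k$-cycles need about $m^2/2$ points, and reachability needs about $2^{m-2}$. Separating all derived sets needs about $m\binom m{\lfloor m/2\rfloor}$, even for fuzzy numbers and even after re-encoding the universum. A bound on the number of linear pieces makes the cost polynomial, and triangular sets need $\Theta(m^3)$ witness points in the worst case.

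Our upper bounds place the points freely and do not say which equilength splits are exact. Our lower bounds concern the size of the universum, not the length of refutations under other encodings. The leading constant for triangular sets remains open.
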